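\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{No combination of dependent $p$-values is more robust\\ than the harmonic mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
The harmonic mean and Cauchy combination tests are popular because their type I error changes little with the correlation of the underlying $z$-scores. Whether some other test could do as well or better has been studied within special families of statistics, or under dependence models far wider than the Gaussian one. We answer the question among all symmetric monotone tests, using only Gaussian dependence. First, for a fixed number $n$ of $p$-values, a test has size asymptotic to $\alpha$ uniformly over all correlation matrices if and only if it is asymptotically the harmonic mean test. The only freedom left is a penalty on $p$-values near one, as in the Cauchy test, and this penalty can only lower the power. Second, when $n$ grows, the largest and smallest sizes of every test differ by a factor of at least $1+\log n/\log(1/\alpha)$, to first order as $\alpha\to0$. This holds for all tests in a range that includes every $n$ polynomial in $1/\alpha$, and for tests that truncate large $p$-values with no restriction on $n$. The harmonic mean and truncated Cauchy tests attain the bound. In particular, a uniformly robust test exists if and only if $\log n=o\{\log(1/\alpha)\}$.

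\section{Introduction}\label{s:intro}

In set-based association studies, the $p$-values of many correlated $z$-scores are merged into one without using their correlation matrix $\Sigma$. The standard tools are the harmonic mean (Wilson, 2019) and the Cauchy combination test (Liu and Xie, 2020). Their robustness is two-sided. Correlation makes Fisher's method very liberal and the minimum $p$-value method ($minP$) very conservative, while these two tests stay near the nominal level $\alpha$. Fang et al.\ (2021) asked which other methods share this property. Among sums of regularly varying transforms of $p$-values, they showed that only tail index one gives the same null tail under independence and under perfect correlation. They also raised two further questions. Can another robust method have better power? And how far can robustness be made uniform in $\Sigma$ and in the number $n$ of $p$-values?

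Later work falls into three groups. The first analyzes particular statistics. Yang and Xue (2026) give tail approximations when $n$ grows, Liu (2026) studies second-order errors, and Ota (2026) finds the fixed-level limits of the Cauchy test under equicorrelation, the model in which Goeman et al.\ (2019) had observed inflation of the harmonic mean. Wei (2026) bounds the size of the Simes test by $e\alpha$ for every $\Sigma$. The second group allows arbitrary dependence and asks only for validity (Vovk and Wang, 2020; Vovk et al., 2022). The third group characterizes robust methods within a class. Chen et al.\ (2023) single out the Cauchy and Simes tests within two families by comparing independence with perfect dependence. The result closest to ours is that of Chakraborty et al.\ (2025): for fixed $n$, the weighted harmonic mean is the only homogeneous heavy-tailed test that is calibrated under every multivariate regularly varying law. Their requirement involves all angular measures. It leaves open whether a different test could be robust in the much smaller Gaussian model for which these methods were designed. We know of no result that limits the two-sided robustness of all tests when $n$ grows.

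We treat both problems without assuming any form for the test statistic. Theorem~\ref{thm1} shows that, for fixed $n$, uniform robustness to Gaussian correlation forces the rejection region to be that of the harmonic mean. Hence no uniformly robust test can improve on its power. Theorem~\ref{thm2} gives a lower bound on the variation in size of every test as $n$ grows. The bound is attained by the harmonic mean, including the constant. The gradual loss of calibration of that test in large sets therefore cannot be removed by a better transformation, a new cutoff or an ensemble of tests.

Section~\ref{s:conn} defines the class of tests and gives two preliminary results. Section~\ref{s:main} states the main theorems. Section~\ref{s:app} evaluates the bound for a genome-wide study, and Section~\ref{s:disc} concludes. The longer proofs are in the appendices.

\section{Connection between robustness, harmonic mean and Cauchy}\label{s:conn}

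\subsection{Combination tests and their range of type I errors}

Let $n\ge2$. Under the null hypothesis $X\sim N(0,\Sigma)$, where $\Sigma$ is any $n\times n$ correlation matrix, possibly singular. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $q(x)=2\{1-\Phi(x)\}$. The $p$-values are $p_i=q(|X_i|)$, and their harmonic mean is $H(p)=n/\sum_ip_i^{-1}$.

A \emph{test} is a Borel rejection region $R\subset(0,1]^n$ that satisfies two conditions.

\medskip
\noindent\textbf{(A1)} (\emph{symmetry}) $R$ is invariant under permutations of the coordinates.

\noindent\textbf{(A2)} (\emph{monotonicity}) If $p\in R$ and $p_i'\le p_i$ for all $i$, then $p'\in R$.
\medskip

\noindent This covers sums of decreasing transforms, order-statistic tests such as $minP$ and Simes, and all unions and intersections of these. We call a test \emph{$\delta$-truncated} if it also satisfies the following condition.

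\medskip
\noindent\textbf{(A3)} Whether $p\in R$ depends only on $\min(p_i,1-\delta)$, $i=1,\dots,n$.
\medskip

\noindent The largest and smallest sizes of a test are
\[
a^+(R)=\sup_\Sigma P_\Sigma(R),\qquad a^-(R)=\inf_\Sigma P_\Sigma(R).
\]
A sequence of tests at levels $\alpha\to0$ is \emph{uniformly robust} if $a^+(R)\sim a^-(R)\sim\alpha$. Uniformity is essential here. For one fixed $\Sigma$ without perfect correlations, even $minP$ is asymptotically exact. The correlations that separate the methods depend on $\alpha$.

\subsection{Exact robustness is impossible}

The first proposition explains why we work with small levels. It does not use (A1) or (A2).

\begin{prop}\label{prop1}
Suppose $R$ contains $\{\min_ip_i\le c\}$ for some $c>0$. If $P_\Sigma(R)$ does not depend on $\Sigma$, then it equals one.
\end{prop}
\begin{proof}
Let $\Sigma_{12}=\rho$ be the only nonzero correlation, and let $g(x,y)$ be the acceptance probability given $(X_1,X_2)=(x,y)$. The function $g$ has bounded support. If the size is always $a$, then for $|\rho|<1$,
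\[
\iint g(x,y)\exp\Big\{-\frac{x^2-2\rho xy+y^2}{2(1-\rho^2)}\Big\}\,dx\,dy=2\pi(1-a)\sqrt{1-\rho^2}.
\]
Both sides are analytic on the strip $|\mathrm{Re}\,\rho|<1$, so they agree there. As $\rho\to\infty$ along the imaginary axis, the left side stays bounded. Hence $a=1$.
\end{proof}

\subsection{The harmonic mean and truncated Cauchy benchmark}

Throughout, we write
\[
L=\log(1/\alpha),\qquad \omega=\omega(n,\alpha)=1+\frac{\log n}{L}.
\]
The next proposition supplies the benchmark against which all other tests will be compared. It is proved in Appendix~\ref{appB}.

\begin{prop}\label{prop2}
Let $T$ be a statistic such that $|T-1/H|$ is bounded by a constant that does not depend on $n$ or $p$. As $\alpha\to0$, uniformly in $n$ and $\Sigma$,
\[
\{1-o(1)\}\,\alpha/\omega\ \le\ P_\Sigma(T\ge\omega/\alpha)\ \le\ \{1+o(1)\}\,\alpha .
\]
\end{prop}

The proposition applies to $1/H$. For fixed $\delta$ it also applies to the truncated Cauchy statistic of Fang et al.\ (2021), scaled as $(\pi/n)\sum_i\cot\{\pi\min(p_i,1-\delta)\}$. When $n$ is fixed, $\omega\to1$, so the test $\{H\le\alpha\}$ is uniformly robust.

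\section{Asymptotic properties of general methods for $p$-value combination}\label{s:main}

\subsection{Uniqueness of the robust test for fixed $n$}

\begin{theorem}\label{thm1}
Fix $n\ge2$. Let $R_m$ be tests satisfying (A1) and (A2), and let $\alpha_m\to0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_\Sigma|P_\Sigma(R_m)/\alpha_m-1|\to0$.
\item[(b)] For every $\delta\in(0,1)$ and all sufficiently large $m$,
\[
\big\{H\le(1-\delta)\alpha_m,\ \max_ip_i\le1-\delta\big\}\ \subset\ R_m\ \subset\ \big\{H\le(1+\delta)\alpha_m\big\}.
\]
\item[(c)] $\sup_\Sigma P_\Sigma\big(R_m\,\triangle\,\{H\le\alpha_m\}\big)=o(\alpha_m)$, where $\triangle$ is the symmetric difference.
\end{enumerate}
\end{theorem}

Statement (b) is deterministic. The restriction on $\max_ip_i$ cannot be dropped. The Cauchy test satisfies (b), yet a single $p$-value close enough to one prevents it from rejecting. Thus the large negative penalty identified by Fang et al.\ (2021) is, to first order, the only way in which a uniformly robust test can differ from the harmonic mean. The Simes and $minP$ tests violate (b), and so are not uniformly robust.

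The second inclusion in (b) answers the question about power, since it holds for every data set.

\begin{corollary}\label{cor1}
For fixed $n$, let $R_m$ be uniformly robust at levels $\alpha_m$. There are $\delta_m\to0$ such that, under every alternative distribution of $p$, the power of $R_m$ is at most that of the harmonic mean test at level $(1+\delta_m)\alpha_m$.
\end{corollary}

\noindent\underline{Remark}: The proof uses matrices with $1-\Sigma_{ij}$ of order $1/L$, the scaling of H\"usler and Reiss (1989). In this limit a test is described by a homogeneous function $h$ of $n$ variables, while $\Sigma$ supplies only finitely many parameters. It is not evident that these parameters determine $h$, and without symmetry they do not. For $n=2$ and any bounded odd $f$, the function $e^{(y_1+y_2)/2}f(y_1-y_2)$ has mean zero under every standard bivariate normal law. Lemma~\ref{lem1} shows that symmetry removes all such ambiguity in every dimension.

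\subsection{Optimal robustness for growing $n$}

\begin{theorem}\label{thm2}
For every $\eps>0$ and $\delta\in(0,1)$ there is $\alpha_0>0$ with the following property. Let $\alpha<\alpha_0$, let $n\ge2$ be arbitrary, and let $R$ satisfy (A1), (A2) and $a^+(R)\le\alpha$. Then
\begin{equation}\label{eq:general}
a^-(R)\le\frac{(1+\eps)\,\alpha}{\min\{\omega,\ L/(\log L)^2\}} .
\end{equation}
If $R$ also satisfies (A3), then
\begin{equation}\label{eq:trunc}
a^-(R)\le\frac{(1+\eps)\,\alpha}{\omega}.
\end{equation}
\end{theorem}

The proof compares two Gaussian models. In the first, all coordinates share one factor, with common correlation $\rho\approx1/\omega$. A large value of this factor, of probability about $\alpha$, produces a certain pattern of small $p$-values, and a valid test must accept that pattern. The second model has many factors, with loadings close to one. The loadings are chosen so that one large factor reproduces the decisive part of the pattern. In this model the accepted pattern is exceeded with probability only about $\alpha\rho$. Both models have nonnegative correlations, so assuming positive dependence does not help.

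Combining Theorem~\ref{thm2} with Proposition~\ref{prop2}, applied at a level $\{1-o(1)\}\alpha$, solves the minimax problem.

\begin{corollary}\label{cor2}
Let $\alpha\to0$, with $n=n(\alpha)\ge2$.
\begin{enumerate}
\item[(a)] If $\log n\le L^2/(\log L)^2$, then
\[
\sup\{a^-(R):a^+(R)\le\alpha\}\sim\frac{\alpha}{1+\log n/\log(1/\alpha)},
\]
where the supremum is over all tests. The harmonic mean test attains it asymptotically.
\item[(b)] For fixed $\delta$, the same formula holds over $\delta$-truncated tests with no restriction on $n$. The truncated Cauchy test attains it asymptotically.
\item[(c)] A uniformly robust sequence of tests exists if and only if $\log n=o(L)$.
\end{enumerate}
\end{corollary}

\noindent\underline{Remark}: The level $\alpha_0$ does not depend on $n$. So at a fixed small level, every valid $\delta$-truncated test has size $O(1/\log n)$ under some Gaussian correlation. Some condition such as (A1) is needed, because $\{p_1\le\alpha\}$ has size $\alpha$ for every $\Sigma$. The same example, with an index drawn at random, shows why randomized tests are excluded.

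\section{Application}\label{s:app}

Fang et al.\ (2021) combine SNP $p$-values in each of 78,895 regions of a neuroticism study. The Bonferroni level for one region is $\alpha=6.3\times10^{-7}$. For regions with $100$, $500$ and $10^4$ SNPs, $\omega$ equals $1.32$, $1.44$ and $1.65$. These are the first-order values of the smallest achievable ratio $a^+/a^-$. The same authors suggest $1.5$ as a tolerable error factor. If this tolerance is imposed on $a^+/a^-$, then to first order it can be met exactly when $\log n\le L/2$, which here means about 1,250 SNPs. In contrast, the setting $n=10^5$, $\alpha=0.05$ of Goeman et al.\ (2019) has $\omega=4.8$. These numbers evaluate a limit formula. They are neither simulation results nor finite-sample guarantees.

\section{Discussion}\label{s:disc}

The special role of tail index one does not come from restricting attention to sums or to regularly varying transforms. For fixed $n$, the harmonic mean is the only uniformly robust test, up to its treatment of $p$-values near one. For growing $n$, it is as robust as a test can be. A gain in power must therefore be paid for with conservativeness under some correlations, or obtained by using information on $\Sigma$.

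One case remains open. For tests that are not truncated and $\log n>L^2/(\log L)^2$, we prove only the bound \eqref{eq:general}. We do not know whether a test that exploits the fine structure of $p$-values near one can beat the factor $\omega$ in that range.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

Chakraborty, P., Guo, F.~R., Shedden, K. and Stoev, S. (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

Chen, Y., Liu, P., Tan, K.~S. and Wang, R. (2023). Trade-off between validity and efficiency of merging $p$-values under arbitrary dependence. \emph{Statist. Sinica} 33, 851--872.

Daniels, H.~E. (1945). The statistical theory of the strength of bundles of threads. I. \emph{Proc. Roy. Soc. A} 183, 405--435.

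Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.

Fang, Y., Chang, C., Park, Y. and Tseng, G.~C. (2021). Heavy-tailed distribution for combining dependent $p$-values with asymptotic robustness. arXiv:2103.12967.

Goeman, J.~J., Rosenblatt, J.~D. and Nichols, T.~E. (2019). The harmonic mean $p$-value: strong versus weak control, and the assumption of independence. \emph{PNAS} 116, 23382--23383.

H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.

Liu, T. (2026). Copula geometry and second-order calibration of heavily right aggregation. arXiv:2609.29658.

Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.} 115, 393--402.

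Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

Plackett, R.~L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.

\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

Talenti, G. (1976). Elliptic equations and rearrangements. \emph{Ann. Scuola Norm. Sup. Pisa} 3, 697--718.

Vovk, V. and Wang, R. (2020). Combining $p$-values via averaging. \emph{Biometrika} 107, 791--808.

Vovk, V., Wang, B. and Wang, R. (2022). Admissible ways of merging $p$-values under arbitrary dependence. \emph{Ann. Statist.} 50, 351--375.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

Wilson, D.~J. (2019). The harmonic mean $p$-value for combining dependent tests. \emph{PNAS} 116, 1195--1200.

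Yang, H. and Xue, L. (2026). Asymptotic theory for combining dependent $p$-values for global hypothesis testing. arXiv:2609.30744.
\endgroup

\appendix
\section{Technical Arguments: Proof of Theorems}

We write $\one$ for the vector of ones and $\phi_s$ for the $N(0,s)$ density. We often use the hazard bounds
\begin{equation}\label{eq:hazard}
x\le-(\log q)'(x)\le x+1,\qquad x\ge0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

\begin{lemma}\label{lem1}
Let $h:\mathbb R^n\to\mathbb R$ be continuous and symmetric, with $h(y+s\one)=e^sh(y)$ for all real $s$ and $|h(y)|\le Ce^{\max_iy_i}$. Suppose that $Eh(W)$, for $W\sim N(0,S)$, is the same for all correlation matrices $S$. Then $h$ is a multiple of $\sum_ie^{y_i}$.
\end{lemma}

\begin{proof}
Let $G(y)=Eh(y+Z)$ with $Z\sim N(0,I)$. This function is entire and symmetric. For a multi-index $k$, put $\Lambda(k)=\partial^kG(0)$ and $|k|=\sum_ik_i$. Let $e_j$ be the unit vectors. Since $\sum_j\partial_jG=G$,
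\begin{equation}\label{eq:rec}
\Lambda(k)=\sum_{j=1}^n\Lambda(k+e_j).
\end{equation}
For $i<j$, differentiating the $N(0,S)$ density in $S_{ij}$ is the same as applying $\partial_i\partial_j$ (Plackett, 1954). Differentiating $Eh(W)$ repeatedly at $S=I$ therefore gives $\Lambda(k)=0$ whenever $k$ is a nonempty sum of vectors $e_i+e_j$ with $i\ne j$.

Call $k\neq0$ \emph{balanced} if $2\max_ik_i\le|k|$. Suppose $k$ is balanced and $|k|$ is even. List each index $i$ exactly $k_i$ times, in increasing order, and pair position $l$ with position $l+|k|/2$. Every pair has two different indices, so $\Lambda(k)=0$. If $k$ is balanced and $|k|$ is odd, then every $k+e_j$ is balanced, and $\Lambda(k)=0$ by \eqref{eq:rec}.

We claim that $\Lambda(k)=0$ for every $k$ with at least two nonzero entries. Assume that $k_1$ is the largest entry, and use induction on $d=2k_1-|k|$. The case $d\le0$ has been treated. If $d\ge1$, then $k_1\ge2$, and \eqref{eq:rec} gives
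\[
\Lambda(k)=\Lambda(k-e_1)-\sum_{j\ne1}\Lambda(k-e_1+e_j).
\]
Every multi-index on the right has at least two nonzero entries. If $d\ge2$, their first entries are still the largest and their values of $d$ are smaller, so all terms vanish. Let $d=1$. Then $k-e_1$ is balanced. So is $k-e_1+e_j$, unless $k$ is supported on $\{1,j\}$. In that case $k-e_1+e_j$ is $k$ with entries $1$ and $j$ exchanged. Hence either all terms vanish, or symmetry gives $\Lambda(k)=-\Lambda(k)$. The claim follows.

Now \eqref{eq:rec} and symmetry give $\Lambda(le_i)=\Lambda(e_i)=G(0)/n$ for all $l\ge1$. Thus $G(y)=n^{-1}G(0)\sum_ie^{y_i}$. Gaussian convolution is injective on continuous functions of at most exponential growth, and it maps $\sum_ie^{y_i}$ to a multiple of itself. This proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
We write $\alpha$ for $\alpha_m$. Steps 1 to 4 show that (a) implies (b).

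\emph{Step 1: a limiting function.} For $y\in\mathbb R^n$ define
\[
h_m(y)=\sup\big\{e^s:\ (\min\{1,\alpha e^{s-y_i}\})_{i\le n}\in R_m\big\}.
\]
This function is symmetric and nondecreasing, and $h_m(y+s\one)=e^sh_m(y)$. Taking $\Sigma=\one\one^\top$ in (a) shows that $h_m(0)\to1$. Hence, for large $m$, $\log h_m$ is 1-Lipschitz in the maximum norm and $h_m(y)\le2e^{\max_iy_i}$. With $y_i=\log(\alpha/p_i)$,
\begin{equation}\label{eq:gauge}
h_m(y)>1\ \Longrightarrow\ p\in R_m\ \Longrightarrow\ h_m(y)\ge1\ \Longrightarrow\ \min_ip_i\le2\alpha .
\end{equation}
By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $h_m$ converges locally uniformly. Let $h$ be such a limit. It is positive, and $h(0)=1$.

\emph{Step 2: identifying the limit.} Fix a correlation matrix $S$, and define $b$ by $q(b)=\alpha$. Let $W\sim N(0,S)$ and $V\sim N(0,1)$ be independent, and put
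\begin{equation}\label{eq:HR}
X_i=\sqrt{1-b^{-2}}\,V+W_i/b .
\end{equation}
By sign symmetry we may condition on $V>0$. The variable $s=\log\{\alpha/q(V)\}$ has density $\alpha e^{-s}$ on $(\log\alpha,\infty)$. By \eqref{eq:hazard}, $\log\{q(b)/q(b+z/b)\}\to z$ locally uniformly in $z$. So for fixed $(s,W)$ we have $V=b+\{s+o(1)\}/b$ and
\begin{equation}\label{eq:ylim}
\log(\alpha/p_i)\to s+W_i-1/2 .
\end{equation}
By \eqref{eq:gauge}, rejection implies $V\ge b'-\|W\|_\infty/b$, where $q(b')=2\alpha$. By \eqref{eq:hazard}, it then implies $e^{-s}\le2e^{2\|W\|_\infty}$. Dominated convergence now gives
\[
\frac{P(R_m)}{\alpha}\to E\int_{-\infty}^\infty e^{-s}\,1\{e^{s-1/2}h(W)>1\}\,ds=e^{-1/2}Eh(W).
\]
By (a), the limit is one for every $S$. Lemma~\ref{lem1} shows that $h(y)=n^{-1}\sum_ie^{y_i}$, which equals $\alpha/H(p)$. As the limit is unique, the whole sequence $h_m$ converges to $h$ locally uniformly.

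\emph{Step 3: the second inclusion.} Suppose $H(p)>(1+\delta)\alpha$, so that $p_i>\alpha/n$ for all $i$. Choose $M$ with $(1+\delta)^{-1}+M^{-1}<1$, and put $p_i'=\min(p_i,M\alpha)$. Then $\alpha/H(p')\le(1+\delta)^{-1}+M^{-1}$, and the vector $(\log(\alpha/p_i'))_i$ lies in a fixed compact set. For large $m$, Step 2 and \eqref{eq:gauge} give $p'\notin R_m$, simultaneously for all such $p$. By (A2), $p\notin R_m$.

\emph{Step 4: the first inclusion.} Suppose that, along a subsequence, there are $p^m\notin R_m$ with $H(p^m)\le(1-\delta)\alpha$ and $\max_ip_i^m\le1-\delta$. We may assume that $J=\{i:p_i^m\le2\alpha/\delta\}$ does not depend on $m$. We have $n^{-1}\sum_{i\in J}\alpha/p^m_i\ge1+\delta/2$. Increase the coordinates in $J$, keeping them at most $2\alpha/\delta$, until equality holds. The new point is still outside $R_m$. Its ratios $p^m_i/\alpha$, $i\in J$, lie in $[1/(2n),2/\delta]$, and we may assume that they converge. The box
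\[
D_m=\{p_i^m\le p_i\le(1+\delta/4)p_i^m\ \text{for }i\in J,\quad p_i\ge1-\delta\ \text{for }i\notin J\}
\]
is disjoint from $R_m$ and contained in $\{H\le\alpha\}$. Use the model \eqref{eq:HR} with $S=I$ for the coordinates in $J$, and let the other coordinates be independent of these and of each other. By \eqref{eq:ylim} and Fatou's lemma, $P(D_m)\ge c\alpha$ eventually, for some $c>0$. Step 3 and Proposition~\ref{prop2} then give
\[
P(R_m)\le P\{H\le(1+c/2)\alpha\}-P(D_m)\le\{1-c/2+o(1)\}\alpha,
\]
which contradicts (a).

\emph{Step 5: the other implications.} Under (b), the symmetric difference in (c) is eventually contained in
\[
\{(1-\delta)\alpha<H\le(1+\delta)\alpha\}\ \cup\ \bigcup_{i\ne j}\{p_i\le\alpha,\ p_j>1-\delta\}.
\]
By Proposition~\ref{prop2}, the first event has probability $\{2\delta+o(1)\}\alpha$, uniformly in $\Sigma$. The inequality of \v{S}id\'ak (1967) states that $\{|X_i|\le x\}$ and $\{|X_j|\le y\}$ are nonnegatively correlated. So each of the other events has probability at most $\alpha\delta$. Since $\delta$ is arbitrary, (c) follows. Finally, (c) and Proposition~\ref{prop2} imply (a).
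\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

Fix $0<\eps\le1/100$. It suffices to prove the bounds with the constant $(1+\eps)^2/(1-\eps)+o(1)$ in place of $1+\eps$. All limits are as $\alpha\to0$ and are uniform in $n$ and $R$. Inequalities are asserted for small $\alpha$. The letter $c$ denotes positive constants that depend only on $\eps$ and $\delta$. The result is trivial if $\log n<\eps L$, so assume that $\log n\ge\eps L$. Define
\[
q(v)=(1+\eps)\alpha,\quad \sigma^2=(1-\eps)\frac{\log n}{L},\quad \rho=\frac1{1+\sigma^2},\quad \xi=\frac v{\sqrt\rho},\quad \beta=\alpha\rho .
\]
Then $v^2\sim2L$, $\sigma^2\ge\eps/2$, $1-\rho\ge\eps/3$ and $1/\omega\le\rho\le1/\{(1-\eps)\omega\}$. Also,
\begin{equation}\label{eq:par}
\frac{(1-\rho)\xi^2}2\sim(1-\eps)\log n,\qquad c\xi^2\le\log n\le\xi^2,\qquad \log\frac1\beta\le\xi^2\le\frac1\beta .
\end{equation}
Our aim is to show that $a^-(R)\le\{(1+\eps)^2+o(1)\}\beta$. We use three thresholds,
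\[
x_0=\min\{\sqrt{\eps/6},\,q^{-1}(1-\delta)\},\qquad x_1=\xi-\frac{(1-\rho)\xi}2,\qquad x_2=\xi+\frac{\eps(1-\rho)\xi}4 .
\]

\medskip\noindent\textbf{The first model.} Let $X_i=\sqrt\rho\,V+\sqrt{1-\rho}\,Z_i$, with independent standard normal $V,Z_1,\dots,Z_n$. Given $V=v$, the coordinates are independent with density
\begin{equation}\label{eq:fA}
f_A(y)=\phi(y)\,\frac{\phi_{\sigma^2}(y-\xi)}{\sqrt\rho\,\phi(v)}
=\frac{\phi(y)}{\sqrt{1-\rho}}\exp\Big\{\frac{v^2}2-\frac{(y-\xi)^2}{2\sigma^2}\Big\}.
\end{equation}
This is the $N(\rho\xi,1-\rho)$ density. Put $A(x)=\int_{|y|>x}f_A(y)\,dy$.

\begin{lemma}\label{lem2}
The function $A$ satisfies:
\begin{enumerate}
\item[(a)] $1-A(x)\le e^{-\rho v^2/5}\{1-q(x)\}$ on $[0,x_0]$;
\item[(b)] $A(x)\ge e^{v^2/4}q(x)$ on $[x_1,x_2]$;
\item[(c)] $A(x)\ge(1+\xi^{-2})q(x)$ on $[x_0,x_2]$;
\item[(d)] $nA(x_2)\ge e^{c\xi^2}$.
\end{enumerate}
\end{lemma}

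\begin{proof}
We have $A(x)=\int_x^\infty2\ell\phi$, where
\[
\ell(y)=\frac1{\sqrt{1-\rho}}\exp\Big\{-\frac{\rho(y^2+v^2)}{2(1-\rho)}\Big\}\cosh\frac{\sqrt\rho\,vy}{1-\rho}.
\]
For $0\le y\le x_0$ we have $y^2\le(1-\rho)/2$. The bounds $\cosh z\le e^{z^2/2}$ and $-\log(1-\rho)\le\rho/(1-\rho)$ then give
\[
\log\ell(y)\le\frac\rho{1-\rho}\Big(\frac12-\frac{v^2}4\Big)\le-\frac{\rho v^2}5 .
\]
This proves (a).

For $|y-\xi|\le(1-\rho)\xi/2$, \eqref{eq:fA} gives $f_A(y)\ge e^{3v^2/8}\phi(y)$. Integrating over $[x,x+1]$ proves (b).

The inequality in (c) holds at $x_2$ by (b). It holds at $x_0$ by (a), since $\rho v^2=v^4/\xi^2$ and $v\to\infty$. The derivative of $\log\ell$ is concave on $[0,\infty)$ and vanishes at zero, so $\ell$ is unimodal. Also $\ell(y)\to0$ as $y\to\infty$. For $\lambda>0$, the function $A-\lambda q=\int_x^\infty2(\ell-\lambda)\phi$ therefore first increases, then decreases, and finally increases to zero through negative values; the first two stages may be absent. So the set where it is nonnegative is an interval. This proves (c).

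Finally, $A(x_2)\ge1-\Phi\{(1+\eps/4)\sqrt{1-\rho}\,\xi\}$ and $(1+\eps/4)^2(1-\eps)\le1-\eps/2$. By \eqref{eq:par}, $nA(x_2)\ge n^{\eps/3}$, which proves (d).
\end{proof}

\medskip\noindent\textbf{The second model.} Put
\[
\eta=\eps^6,\qquad u=(1-\eta)\xi,\qquad K=\Big\lceil\frac{(1+\eps)\rho\,q(v)}{q(u)}\Big\rceil,\qquad \Delta=\frac{\log(1/\beta)}{3\xi}.
\]
For $\zeta$ in the interval $|\zeta-\xi|\le\xi/\sqrt v$, let $r=u/\zeta$ and $s^2(\zeta)=(1-r^2)/r^2$. Uniformly on this interval, $r\to1-\eta$, and so $\eta\le1-r^2\le3\eta$. Let $s_+^2$ be the maximum of $s^2(\zeta)$ on the interval. Then $s^2(\zeta)/s_+^2\to1$ uniformly, and $s_+^2<\sigma^2$. Give $\zeta$ the $N(\xi,\sigma^2-s_+^2)$ law conditioned on the interval. The conditioning event has probability tending to one, because $\sigma\le\xi/v$.

Let $r_1,\dots,r_n$ be copies of $r$. Let $j_1,\dots,j_n$ be uniform on $\{1,\dots,K\}$, and let $U_1,\dots,U_K,Z_1,\dots,Z_n$ be standard normal. Take all these variables independent, and put
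\[
X_i=r_iU_{j_i}+\sqrt{1-r_i^2}\,Z_i .
\]
Given $(r_i,j_i)_{i\le n}$, the vector $X$ is centered Gaussian with a nonnegative correlation matrix. So $a^-(R)$ is at most the rejection probability in this model. Given $U$, the coordinates are independent and identically distributed, with
\[
P(|X_i|>x\mid U)=B_U(x):=\frac1K\sum_{j=1}^KB(U_j,x),
\]
where $B(w,x)=P(|rw+\sqrt{1-r^2}\,Z_1|>x)$. The function $B(w,x)$ increases with $|w|$, and $EB(U_j,x)=q(x)$.

\begin{lemma}\label{lem3}
The second model satisfies:
\begin{enumerate}
\item[(a)] $B(u,x)\le(1-\eps/3)KA(x)$ for all $x\ge0$;
\item[(b)] $B(u-\Delta,x)\le2\beta^{1/12}KA(x)$ for all $x\ge x_1$;
\item[(c)] $KA(x_1)\ge e^{c\xi^2}$, $\ Kq(u)\sim(1+\eps)^2\beta$ and $Kq(u-\Delta)\le2\beta^{2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the symmetry of the bivariate normal density,
\[
\phi_{1-r^2}(y-ru)\,\phi(u)=\phi(y)\,\phi_{1-r^2}(u-ry)=\phi(y)\,r^{-1}\phi_{s^2(\zeta)}(y-\zeta).
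\]
Bound $\phi_{s^2(\zeta)}$ by $\{1+o(1)\}\phi_{s_+^2}$, and bound the density of $\zeta$ by $1+o(1)$ times the unconditioned normal density. Convolving, we see that the density $f_B$ of $ru+\sqrt{1-r^2}\,Z_1$ satisfies, uniformly in $y\in\mathbb R$,
\[
f_B(y)\le\frac{1+o(1)}{(1-\eta)\phi(u)}\,\phi(y)\,\phi_{\sigma^2}(y-\xi)
=\{1+o(1)\}\frac{\rho\,q(v)}{(1-\eta)^2q(u)}\,f_A(y).
\]
Here we used \eqref{eq:fA}, $2\phi(x)\sim xq(x)$ and $v/u=\sqrt\rho/(1-\eta)$. Hence $f_B\le(1-\eps/3)Kf_A$, which gives (a).

By \eqref{eq:par}, $u-\Delta>0$. Since $r\ge1/2$,
\[
B(u-\Delta,x)\le2\int_{x+\Delta/2}^\infty f_B\le2K\int_{x+\Delta/2}^\infty f_A .
\]
For $x\ge x_1$, the hazard rate of $f_A$ is at least $(x-\rho\xi)/(1-\rho)\ge\xi/2$. So the last integral is at most $e^{-\Delta\xi/4}A(x)=\beta^{1/12}A(x)$. This proves (b).

For (c), note that
\[
\log K=\tfrac12\{(1-\eta)^2-\rho\}\xi^2+O(\log\xi)\ge\tfrac14(1-\rho)\xi^2,
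\]
while $\log A(x_1)\ge-(1-\rho)\xi^2/8-O(\log\xi)$. This gives the first statement. The second follows because $K\to\infty$. For the third, \eqref{eq:hazard} gives $q(u-\Delta)\le e^{\xi\Delta}q(u)=\beta^{-1/3}q(u)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
We use Bernstein's inequality in the following form. If $Y$ is a sum of independent variables with values in $[0,M]$, and $EY\le\mu$, then
\begin{equation}\label{eq:bern}
P(|Y-EY|\ge\theta\mu)\le2\exp\{-\theta^2\mu/(3M)\},\qquad0<\theta\le1 .
\end{equation}
Choose a grid $x_0=z_0<z_1<\dots<z_J=x_2$ with $A(z_{l+1})\ge(1-\xi^{-3})A(z_l)$. Since $A(x_2)\ge1/n\ge e^{-\xi^2}$, we can take $J=O(\xi^5)$. By \eqref{eq:par}, both $J\exp(-e^{c\xi^2})$ and $J\exp(-c\beta^{-1/12})$ are $o(\beta)$.

\emph{Step 1: an accepted point.} In the first model, the $|X_i|$ are conditionally independent and stochastically increasing in $|V|$. By (A2), $P(R\mid V)$ increases with $|V|$. Hence $P(R\mid V=v)\,q(v)\le\alpha$. Given $V=v$, the test therefore accepts with probability at least $\eps/(1+\eps)$.

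For a point, let $N(x)$ be the number of coordinates with $|X_i|>x$, and put $M(x)=n-N(x)$. Given $V=v$, \eqref{eq:bern} and Lemma~\ref{lem2}(d) show that, with probability tending to one,
\begin{equation}\label{eq:NA}
N(z_l)\ge(1-\xi^{-3})\,nA(z_l)\quad\text{for all }l .
\end{equation}
For an independent sample from a continuous distribution function $F$, the empirical distribution function satisfies $P(\sup\hat F/F\ge\lambda)=1/\lambda$ for $\lambda\ge1$ (Daniels, 1945). So with probability at least $1-\eps/2$,
\begin{equation}\label{eq:MA}
M(x)\le(2/\eps)\,n\{1-A(x)\}\quad\text{for all }x\ge0 .
\end{equation}
As $\eps/2<\eps/(1+\eps)$, some accepted point satisfies both \eqref{eq:NA} and \eqref{eq:MA}. Fix it, and denote its counts by $N_A$ and $M_A$. Let $N_B$ and $M_B$ be the random counts in the second model.

\emph{Step 2: the factors of the second model.} By Lemma~\ref{lem3}(c), outside an event of probability $\{(1+\eps)^2+o(1)\}\beta$, all $|U_j|$ are at most $u$, and at most one of them exceeds $u-\Delta$. We show that, after discarding a further event of probability $o(\beta)$,
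\begin{equation}\label{eq:BU}
B_U(z_l)\le(1-\xi^{-2}/2)\,A(z_l)\quad\text{for all }l .
\end{equation}

Let $z=z_l\le x_1$. The summands of $B_U(z)$ are at most $1/K\le e^{-c\xi^2}A(z)$. By Lemma~\ref{lem2}(c), their sum has mean at most $(1-3\xi^{-2}/4)A(z)$. Apply \eqref{eq:bern} with $\mu=A(z)$ and $\theta=\xi^{-2}/4$.

Let $z=z_l>x_1$. By Lemma~\ref{lem3}(a), the one factor that may exceed $u-\Delta$ contributes at most $(1-\eps/3)A(z)$. The others contribute
\[
K^{-1}\sum_jB(U_j,z)\,1\{|U_j|\le u-\Delta\}.
\]
By Lemma~\ref{lem3}(b), the summands here are at most $2\beta^{1/12}A(z)$. By Lemma~\ref{lem2}(b), the sum has mean at most $e^{-v^2/4}A(z)$. By \eqref{eq:bern}, it exceeds $\eps A(z)/6$ with probability at most $2\exp(-c\beta^{-1/12})$. A union bound over the grid proves \eqref{eq:BU}.

\emph{Step 3: comparison above $x_0$.} Condition on a value of $U$ retained in Step 2. By \eqref{eq:bern}, \eqref{eq:BU} and Lemma~\ref{lem2}(d), outside probability $o(\beta)$ we have $N_B(z_l)\le(1-\xi^{-2}/4)nA(z_l)$ for all $l$. Next, $|X_i|\le u+\sqrt{3\eta}\,|Z_i|$ and $x_2-u\ge\eps^2\xi/12$. Therefore
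\[
P\{N_B(x_2)>0\mid U\}\le n\exp\{-\xi^2/(864\eps^2)\}=o(\beta).
\]
For $z_l\le x\le z_{l+1}$ we have $N_B(x)\le N_B(z_l)$ and $N_A(x)\ge N_A(z_{l+1})$. Together with \eqref{eq:NA}, this shows that outside a total probability $\{(1+\eps)^2+o(1)\}\beta$,
\begin{equation}\label{eq:upper}
N_B(x)\le(1-\xi^{-2}/8)\,N_A(x)\quad\text{for all }x\ge x_0 .
\end{equation}
On this event, each order statistic of $(\max\{|X_i|,x_0\})_i$ is at most the corresponding order statistic for the accepted point. If (A3) holds, the decision depends only on these values, and the test accepts by (A1) and (A2). This proves \eqref{eq:trunc}.

\emph{Step 4: comparison below $x_0$.} Now drop (A3), and suppose that $\omega\le L_*:=L/(\log L)^2$. Then $\rho v^2\ge(\log L)^2$, so $D:=(\eps/2)e^{\rho v^2/5}\ge L^2$. Write $\tau(x)=n\{1-q(x)\}$. By \eqref{eq:MA} and Lemma~\ref{lem2}(a), $M_A(x)\le\tau(x)/D$ on $[0,x_0]$. In particular, $M_A(x)=0$ if $\tau(x)<D$.

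Outside probability $2e^{-cK}=o(\beta)$, at least half of the $|U_j|$ are at most one. Since $1-r^2\ge\eta$, this gives $E\{M_B(x)\mid U\}\ge c\tau(x)$ on $[0,x_0]$. Apply \eqref{eq:bern} at the points $x\le x_0$ where $\tau(x)=2^lD$, $l=0,1,\dots$. The total failure probability is at most $\sum_l2\exp(-c2^lD)$, which is $o(\beta)$ because $\beta\ge\alpha/L$. By monotonicity of $M_B$, we obtain $M_B(x)\ge c\tau(x)$ whenever $x\le x_0$ and $\tau(x)\ge D$. Hence
\begin{equation}\label{eq:lower}
M_B(x)\ge2M_A(x)\quad\text{for all }x\le x_0 .
\end{equation}
By \eqref{eq:upper} and \eqref{eq:lower}, $N_B\le N_A$ everywhere, so the test accepts. This proves \eqref{eq:general} when $\omega\le L_*$.

\emph{Step 5: larger $n$.} If $\omega>L_*$, put $n'=\lfloor e^{L(L_*-2)}\rfloor$. Then $\omega(n',\alpha)\le L_*$, $\omega(n',\alpha)\sim L_*$ and $d:=\lfloor n/n'\rfloor\ge\lfloor1/\alpha\rfloor$. Build both models with $n'$ coordinates. Then repeat each coordinate $d$ or $d+1$ times, in a fixed way, to obtain $n$ coordinates. Step 1 uses only monotonicity, so Steps 1 to 4 give \eqref{eq:upper} and \eqref{eq:lower} for the counts before repetition. Repetition multiplies each count by a factor between $d$ and $d+1$. Since $1/d=o(\xi^{-2})$, we still have $N_B\le N_A$ everywhere afterwards. This completes the proof of \eqref{eq:general}.
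\end{proof}

\section{Results related to the harmonic mean and truncated Cauchy methods}\label{appB}

\subsection{Proof of Proposition \ref{prop2}}

We use two standard results on the standard Gaussian measure $\gamma$. The isoperimetric inequality (Borell, 1975) states that a smooth set of measure $a$ has Gaussian surface area at least $I(a)=\phi\{\Phi^{-1}(a)\}$. The inequality of Ehrhard (1983) states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets. The upper bound below adapts the level-set method of Talenti (1976).

\emph{Step 1: reduction.} Define
\[
\psi(x)=\int_0^\infty\lambda\cosh(\lambda x)\,e^{-\lambda^2/2}\,d\lambda=\sum_{k\ge0}\frac{x^{2k}}{(2k-1)!!}.
\]
This function is even and strictly convex. It satisfies $\psi''-x\psi'=2\psi$ and $\psi(x)\ge e^{x^2/2}$. For $x\ge0$,
\begin{equation}\label{eq:psi}
2\psi(x)\phi(x)=2\phi(x)+x\{1-q(x)\}.
\end{equation}
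It follows that $\psi(x)q(x)\to1$ as $x\to\infty$. It also follows that $E\{\psi(Z);\psi(Z)\le y\}\le1+\log y$ for $y\ge1$ and standard normal $Z$.

Put $\Psi=n^{-1}\sum_i\psi(X_i)$ and $F(t)=P_\Sigma(\Psi>t)$. For every $\eps>0$ we have $|T-\Psi|\le\eps\Psi+C_\eps$, where $C_\eps$ does not depend on $n$. So it suffices to show that, for each fixed $\lambda>0$ and $t=\lambda\omega/\alpha$,
\[
\{1-o(1)\}/t\le F(t)\le\{1+o(1)\}\alpha/\lambda .
\]
For $t>1$, $F(t)$ is continuous in $\Sigma$, so we may assume that $\Sigma$ is nonsingular. Write $X_i=a_i^\top z$, where $z\sim\gamma$ in $\mathbb R^n$ and the $a_i$ are unit vectors. As a function of $z$, $\Psi$ is even and strictly convex. It satisfies $\mathcal L\Psi=2\Psi$, where $\mathcal L=\sum_k\partial_k^2-z\cdot\nabla$. For $t>1$, the set $D=\{\Psi\le t\}$ is a smooth, strictly convex, compact body. Let $dS$ be Gaussian surface measure on $\partial D$. By the coarea formula,
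\[
f(t):=-F'(t)=\int_{\partial D}|\nabla\Psi|^{-1}\,dS .
\]

\emph{Step 2: the upper bound.} On $D$, each $\psi(X_i)$ is at most $nt$. The divergence theorem gives
\[
\int_{\partial D}|\nabla\Psi|\,dS=2E(\Psi;D)\le2\{1+\log(nt)\}.
\]
By the isoperimetric and Cauchy--Schwarz inequalities, $I\{F(t)\}^2\le2f(t)\{1+\log(nt)\}$. Let $t_0$ be the median of $\Psi$, and put $\mathcal J(a)=\int_a^{1/2}I(y)^{-2}\,dy$. Integration gives
\[
\mathcal J\{F(t)\}\ge\frac{t-t_0}{2\{1+\log(nt)\}},\qquad t>t_0 .
\]
Truncating the summands of $\Psi$ at $nt$ and using Markov's inequality shows that $F(t)\le\{C+\log(nt)\}/t$ for an absolute constant $C$. Hence $t_0=O(1+\log n)$.

For $t=\lambda\omega/\alpha$ we thus have $t_0/t=O(\alpha L)$ and $1+\log(nt)\sim\omega L$. So $\mathcal J\{F(t)\}\ge\{1-o(1)\}\lambda/(2\alpha L)$. Since $\mathcal J$ is decreasing and $\mathcal J(a)\sim1/\{2a\log(1/a)\}$ as $a\to0$, the upper bound follows.

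\emph{Step 3: the lower bound.} We show that $t^2f(t)\ge1-o(1)$ as $F(t)\to0$, uniformly in $n$, $\Sigma$ and $t$. This suffices: either $F(t)>1/t$, or the density bound holds on all of $[t,\infty)$ and can be integrated. We have
\[
t^2f(t)=\frac1n\sum_{i=1}^nC_i,\qquad C_i=t\int_{\partial D}\psi(X_i)\,|\nabla\Psi|^{-1}\,dS .
\]
So it is enough to prove $C_i\ge1-o(1)$ for each $i$.

Let $g(x)=P(D\mid X_i=x)$. This function is even and continuous. By Ehrhard's inequality, $\Phi^{-1}(g)$ is concave where $g>0$. So $g$ is nonincreasing on $[0,\infty)$, and $\Phi^{-1}\{g(0)\}\ge w:=\Phi^{-1}\{1-F(t)\}\to\infty$. Choose $b>0$ with $g(b)=\Phi(\sqrt w)$. Then $b\to\infty$, because $F(t)\ge q(b)\{1-g(b)\}$. For $x\ge b$, concavity gives
\[
\Phi^{-1}\{g(x)\}\le\sqrt w-(w-\sqrt w)(x-b)/b .
\]
Therefore
\begin{equation}\label{eq:gint}
\int_b^\infty g(x)\,dx\le b\,\frac{\sqrt w+1}{w-\sqrt w}=o(b).
\end{equation}

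Let $k(x)=\int_{b-1}^{|x|}\{2\phi(y)\}^{-1}dy$ for $|x|>b-1$, and $k(x)=0$ otherwise. Then $k''-xk'=0$ on $|x|>b-1$. For $x>b-1$,
\[
2k(x)\phi(x)=\int_{b-1}^xe^{-(x-y)(x+y)/2}\,dy .
\]
This is at most $1/(b-1)$, and for $x\ge b$ it is at least $(1-e^{-x})/x$. By \eqref{eq:gint} and \eqref{eq:psi}, respectively,
\begin{equation}\label{eq:k}
E\{k(X_i);D\}=o(1),\qquad \frac1{4\phi(x)^2k(x)}\le\{1+o(1)\}\psi(x)\quad\text{for }|x|\ge b .
\end{equation}
Apply Green's identity for $\mathcal L$ to $k(X_i)$ and $t-\Psi$ on $D\cap\{|X_i|>b-1\}$. It gives
\begin{equation}\label{eq:green}
\int_{\partial D}k(X_i)|\nabla\Psi|\,dS=E\{(t-\Psi)_+\mid X_i=b-1\}+2E\{k(X_i)\Psi;D\}\le\{1+o(1)\}\,t .
\end{equation}

The part of $\partial D$ in $\{X_i>b\}$ projects along $a_i$ onto a set that contains the interior of the section of $D$ at $X_i=b$. The same holds at $-b$. Projection does not increase surface area, so
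\[
g(b)\le\int_{\partial D\cap\{|X_i|>b\}}\frac{dS}{2\phi(X_i)} .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:k} and \eqref{eq:green},
\[
g(b)^2\le\int_{\partial D}k(X_i)|\nabla\Psi|\,dS\int_{\partial D\cap\{|X_i|>b\}}\frac{dS}{4\phi(X_i)^2k(X_i)|\nabla\Psi|}\le\{1+o(1)\}\,C_i .
\]
Since $g(b)\to1$, the proof is complete. \qed

\end{document}
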